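# Proper Karush-Kuhn-Tucker Conditions Generically Characterize Proper Efficiency for up to Four Objectives, but Not Always for Five

Claude

*Autonomous unpublished manuscript*

**Abstract** Burachik and Rizvi showed that, under a regularity condition, proper Karush-Kuhn-Tucker (PKKT) conditions hold at Borwein-properly efficient points. Without convexity the converse is false. We determine the dimensions in which it is generically true. Consider a $C^\infty$ problem with $n$ variables, $\ell$ objectives and $m$ inequality constraints whose active gradients are linearly independent. For almost every linear perturbation of the objectives, the locally efficient points which satisfy PKKT conditions but are not locally properly efficient form a set of Hausdorff dimension at most
$$\delta=\min\{\ell-5,\ 2n-\ell-3,\ 2\ell+m-n-6\}.$$
This set is empty if $\delta<0$. Whenever $\delta\ge0$, the bound is attained on an open set of problems. In particular, for such perturbed problems with at most four objectives and a compact feasible set, an efficient point is Geoffrion- or Borwein-properly efficient exactly when PKKT conditions hold at all feasible points with the same objective value.

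**Keywords** Multiobjective optimization, Proper Karush-Kuhn-Tucker conditions, Geoffrion-properly efficient solutions, Borwein-properly efficient solutions, Generic linear perturbations.

**AMS subject classification.** 90C29, 90C46, 58K25

## 1 Introduction

At an efficient point of a multiobjective optimization problem, a gain in one objective must be paid for by a loss in another. The loss may, however, be negligible compared with the gain. Proper efficiency was introduced to exclude this. Kuhn and Tucker [1] defined it by a condition on gradients. Their condition is equivalent to the existence of Lagrange multipliers that are positive for every objective, that is, to the *proper Karush-Kuhn-Tucker* (PKKT) conditions. Geoffrion [2] and Borwein [3] defined it through the trade-offs themselves. The first definition can be tested by linear programming, while the other two describe what the decision maker wants. It is therefore important to know when they agree.

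One direction is well understood. Following Klinger [4] and Geoffrion [2], many authors have given regularity conditions that produce positive multipliers; see, for instance, Maeda [5]. Burachik and Rizvi obtained PKKT conditions under a generalized Abadie condition, first at Geoffrion-properly efficient points [6] and then at Borwein-properly efficient points [7]. Second-order and nonsmooth necessary conditions can be found in [8, 9].

The opposite direction asks whether positive multipliers at an efficient point guarantee bounded trade-offs. They do for convex problems [2], and a sufficient condition for local proper efficiency is given by Jiménez and Novo [10]. In general they do not, as the objectives $(x^4,-x^2)$ show at $x=0$. The generic structure of Pareto sets has been studied by Wan [11], Lovison and Pecci [12] and Hamada et al. [13]. To our knowledge, it has not been determined whether this failure of the Kuhn-Tucker definition can persist under perturbation.

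Our aim is to answer this question for every number $n$ of variables, $\ell$ of objectives and $m$ of inequality constraints. We assume that the data are $C^\infty$ and that the active constraint gradients are linearly independent. Suppose that
$$\ell\le4,\qquad\text{or}\qquad \ell\ge 2n-2,\qquad\text{or}\qquad 2\ell+m\le n+5. \tag{1}$$
Then, for almost every linear perturbation of the objectives, PKKT conditions characterize local proper efficiency at *every* locally efficient point (Theorem 3.2 and Corollary 3.1). If (1) fails, there is an open set of problems having efficient points which satisfy PKKT conditions and are not Borwein-properly efficient (Theorem 3.3). The smallest such case has four variables and five objectives. We also find the largest dimension that the set of these points can generically have.

Points of corank two are absent from generic unconstrained problems when $2\ell\le n+3$, a count used in [13]. Under (1) they can occur stably, so a rank count is not enough. We show that unbounded trade-offs at a locally efficient PKKT point force corank at least two *and* two further degeneracies (Theorem 3.1). The multipliers used there resemble those of Avakov [16] for degenerate constraints. To count the degeneracies under linear perturbations, we adapt the module argument from Mather's work on generic projections [14]; see also Ichiki [15].

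The paper is organized as follows. Section 2 contains the definitions and some auxiliary lemmas. Section 3 contains the pointwise result, the generic converse and the proof of sharpness.

## 2 Preliminaries

For vectors $x,y$, the inequalities $x\leqq y$ and $x<y$ are understood coordinatewise. We write $x_+$ and $x_-$ for the positive and negative parts of $x$, $\|x\|$ for the maximum norm and $|x|$ for the Euclidean norm. We consider the problem
$$(\mathrm P)\qquad \min\ f(x)=(f_1(x),\dots,f_\ell(x))\quad\text{subject to}\quad g_j(x)\le0,\ \ j=1,\dots,m,$$
where $\ell\ge2$, $m\ge0$, and all functions are of class $C^\infty$ on $\mathbb R^n$. No convexity is assumed. The feasible set is $X$, and $I(\bar x):=\{j\mid g_j(\bar x)=0\}$. We put $L:=\{1,\dots,\ell\}$ and regard these labels as distinct from the labels of the constraints. A set of labels used as a subscript selects the corresponding components.

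For $A\in\mathbb R^{\ell\times n}$, Problem $(\mathrm P_A)$ has the same constraints as (P) and the objective $f(x)+Ax$. "Almost every" refers to Lebesgue measure, and $\dim_H$ denotes Hausdorff dimension.

**Definition 2.1** A point $\bar x\in X$ is *efficient* if $x\in X$ and $f(x)\leqq f(\bar x)$ imply $f(x)=f(\bar x)$. It is *locally efficient* if this holds for all $x\in X$ near $\bar x$.

**Definition 2.2** A *multiplier* at $\bar x\in X$ is a pair $(u,v)\in\mathbb R^\ell_+\times\mathbb R^m_+$ such that
$$\sum_{i=1}^\ell u_i\nabla f_i(\bar x)+\sum_{j=1}^m v_j\nabla g_j(\bar x)=0,\qquad v_jg_j(\bar x)=0,\ \ j=1,\dots,m.$$
*PKKT conditions* hold at $\bar x$ if there is a multiplier with $u>0$.

### 2.1 Proper Efficiency

**Definition 2.3** (See [1, 2, 3]) An efficient point $\bar x$ is

(a) *Kuhn-Tucker-properly efficient* (KTPE) if $Df(\bar x)d\leqq0$ and $Dg_{I(\bar x)}(\bar x)d\leqq0$ imply $Df(\bar x)d=0$;

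(b) *Geoffrion-properly efficient* (GPE) if there is $M>0$ such that, for all $x\in X$,
$$\|f(x)-f(\bar x)\|\le M\,\|(f(x)-f(\bar x))_+\|; \tag{2}$$

(c) *Borwein-properly efficient* (BPE) if $T(f(X)+\mathbb R^\ell_+;f(\bar x))\cap(-\mathbb R^\ell_+)=\{0\}$, where $T$ denotes the contingent cone.

Inequality (2) bounds each gain by a fixed multiple of the largest loss, so (b) is equivalent to the definition in [2]. By Tucker's theorem of the alternative [17], the implication in (a) is equivalent to PKKT conditions.

**Definition 2.4** A point $\bar x\in X$ is *locally properly efficient* (LPE) if (2) holds for some $M$ and all $x\in X$ near $\bar x$. It is *exceptional* if it is locally efficient and satisfies PKKT conditions, but is not LPE.

For global statements we use the following condition, which holds whenever $X$ is compact.

(C) Each $f_i$ is bounded below on $X$, and $\{x\in X\mid f(x)\leqq y\}$ is compact for every $y\in\mathbb R^\ell$.

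**Lemma 2.1** *Let $\bar x$ be efficient, and consider the statements: (i) $\bar x$ is GPE; (ii) $\bar x$ is BPE; (iii) every $x\in X$ with $f(x)=f(\bar x)$ is LPE. Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Under (C) the three statements are equivalent.*

*Proof.* The first implication is [3, Proposition 1]. For a sequence $x^\nu\in X$, write $\Delta^\nu:=f(x^\nu)-f(\bar x)$.

If (iii) fails, there is a sequence with $0\ne\Delta^\nu\to0$ and $\|\Delta_+^\nu\|=o(\|\Delta^\nu\|)$. Any cluster point of $\Delta^\nu/\|\Delta^\nu\|$ contradicts (ii).

If (i) fails, there is a sequence with $\|\Delta^\nu_-\|>\nu\|\Delta^\nu_+\|$. Under (C) the vectors $\Delta^\nu_-$ are bounded, so $\Delta^\nu_+\to0$. Hence a subsequence of $x^\nu$ converges to some $x\in X$ with $f(x)\leqq f(\bar x)$. By efficiency $f(x)=f(\bar x)$, and $x$ is not LPE. □

**Example 2.1** For $(w,z)\in\mathbb R^{\ell-2}\times\mathbb R$ and $m=0$, let
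$$f(w,z)=\Big(w_1,\dots,w_{\ell-2},\ z^4-\sum_i w_i,\ -z^2\Big).$$
The first $\ell-1$ objectives show that every point $(w,0)$ is efficient. PKKT conditions hold there with $u=(1,\dots,1)$. Changing only $z$ gains $z^2$ and loses $z^4$, so all these points are exceptional.

### 2.2 Regularity Conditions

We say that the *linear independence constraint qualification* (LICQ) holds on $X$ if the vectors $\nabla g_j(x)$, $j\in I(x)$, are linearly independent for every $x\in X$. For any $g$, the constraints $g(x)\leqq b$ have this property for almost every $b$; see [18].

The *generalized Abadie regularity condition* (GARC) of [6, 7] holds at $\bar x$ if every $d$ with $Df(\bar x)d\leqq0$ and $Dg_{I(\bar x)}(\bar x)d\leqq0$ belongs to $T(M^i;\bar x)$ for all $i\in L$. Here $M^i:=\{x\in X\mid f_i(x)\le f_i(\bar x)\}$.

The next lemma is the classical direction; compare [2] and [7, Theorem 3.2].

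**Lemma 2.2** *If LICQ holds on $X$, then PKKT conditions hold at every LPE point.*

*Proof.* Under LICQ, every $d$ with $Dg_{I(\bar x)}(\bar x)d\leqq0$ is the initial velocity of a feasible arc. So (2) gives $\|Df(\bar x)d\|\le M\|(Df(\bar x)d)_+\|$, and Tucker's theorem applies. □

We also use two published results and a form of Sard's theorem whose idea goes back to Mather [14].

**Lemma 2.3** (See [19]) *Let $a,b$ be $C^1$ vector functions vanishing at $\bar x$. Assume that $Da(\bar x)$ is onto and that $Db(\bar x)d<0$ for some $d\in\ker Da(\bar x)$. Then there is $\kappa>0$ such that, for $x$ near $\bar x$,*
$$\operatorname{dist}\big(x,\{a=0,\ b\leqq0\}\big)\le\kappa\big(\|a(x)\|+\|b(x)_+\|\big).$$

**Lemma 2.4** (See [20, 3.4.3]) *A $C^\infty$ map from a manifold to a Euclidean space sends the set where its rank is at most $\rho$ to a set of Hausdorff dimension at most $\rho$.*

**Lemma 2.5** *Let $G(\theta,A)$ be a $C^\infty$ vector function on an open subset of a Euclidean space. For almost every $A$, every solution $\theta$ of $G(\theta,A)=0$ satisfies $\operatorname{Im}D_AG\subseteq\operatorname{Im}D_\theta G$.*

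*Proof.* Let $Z_\rho$ be the set of zeros of $G$ at which $DG$ has rank $\rho$. Near a point of $Z_\rho$, choose $\rho$ components of $G$ with independent differentials. Their common zero set is a manifold which locally contains $Z_\rho$. At the points of $Z_\rho$ its tangent space is $\ker DG$.

Countably many such manifolds cover all the sets $Z_\rho$. By Sard's theorem, almost every $A$ is a regular value of the projection $(\theta,A)\mapsto A$ on each of them. For such $A$, at each zero, every $\dot A$ extends to a vector $(\dot\theta,\dot A)\in\ker DG$. □

## 3 Main Results

### 3.1 The Structure of Exceptional Points

Assume that PKKT conditions hold at $\bar x$. Let $J$ be the set of those $j\in I(\bar x)$ for which some multiplier has $v_j>0$, and let $J':=I(\bar x)\setminus J$. Define
$$h:=(f-f(\bar x),\,g_J),\qquad K:=\ker Dh,\qquad k:=\dim K,\qquad c:=\ell+|J|-(n-k). \tag{3}$$
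In this subsection all derivatives are taken at $\bar x$. The number $c$ is the corank of $Dh$.

Adding multipliers, we obtain a vector $\lambda^*>0$ with $\lambda^{*T}Dh=0$. In particular $c\ge1$. Moreover,
$$\text{there is } d_0\in K \text{ with } Dg_{J'}d_0<0. \tag{4}$$
Indeed, otherwise Gordan's theorem [17] gives $0\ne v'\geqq0$ and $\mu$ with $\mu^TDh+v'^TDg_{J'}=0$. Adding a large multiple of $\lambda^*$ to $\mu$ gives a multiplier which is positive at some index of $J'$. This contradicts the definition of $J$.

The following theorem needs no constraint qualification and no genericity.

**Theorem 3.1** *Let $\bar x$ be an exceptional point of (P).*

(i) *We have $c\ge2$ and $k\ge1$.*

(ii) *If $|J'|\le1$, there are $d\in K\setminus\{0\}$, $z\in\mathbb R^n$, a nonempty set $S\subseteq L\cup J$ and $\lambda\in\mathbb R^S_+\setminus\{0\}$ such that*
$$Dh_Sz+\tfrac12D^2h_S(d,d)=0, \tag{5}$$
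$$\lambda^TDh_S=0,\qquad \lambda^TD^2h_S(d,y)=0\quad\text{for all }y\in K. \tag{6}$$

(iii) *If $J'=\emptyset$, they can be chosen so that, in addition,*
$$\lambda^T\big(D^2h_S(d,z)+\tfrac16D^3h_S(d,d,d)\big)=0. \tag{7}$$

*Proof.* Since $\bar x$ is not LPE and $g_J\leqq0$ on $X$, there are feasible points $x^\nu\to\bar x$ with $h(x^\nu)\ne0$ and $\|h(x^\nu)_+\|=o(\|h(x^\nu)\|)$. As $\lambda^*>0$, there is $\kappa>0$ such that, for large $\nu$,
$$\lambda^{*T}h(x^\nu)\le-\kappa\|h(x^\nu)\|. \tag{8}$$

(i) Suppose that $c=1$, and let $\hat h$ be $h$ without the first objective. Up to a factor, $\lambda^*$ is the only linear relation among the rows of $Dh$. Hence $D\hat h$ is onto and has kernel $K$. By (4) and Lemma 2.3, there are points $\hat x^\nu$ with
$$\hat h(\hat x^\nu)=0,\qquad g_{J'}(\hat x^\nu)\leqq0,\qquad |\hat x^\nu-x^\nu|=O(\|h(x^\nu)\|).$$
They are feasible for large $\nu$. Local efficiency gives $f_1(\hat x^\nu)\ge f_1(\bar x)$, and so $\lambda^{*T}h(\hat x^\nu)\ge0$. The gradient of $\lambda^{*T}h$ vanishes at $\bar x$, so the mean value theorem gives $\lambda^{*T}h(x^\nu)\ge-o(\|h(x^\nu)\|)$. This contradicts (8). Thus $c\ge2$.

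Put $\rho_\nu:=|x^\nu-\bar x|$. Since $\lambda^{*T}h(x^\nu)=O(\rho_\nu^2)$, inequality (8) yields $h(x^\nu)=O(\rho_\nu^2)$. Along a subsequence,
$$(x^\nu-\bar x)/\rho_\nu\to d\ne0,\qquad h(x^\nu)/\rho_\nu^2\to\omega\leqq0.$$
The first-order expansion of $h$ gives $d\in K$, so $k\ge1$.

By the second-order expansion, the vectors $Dh\,(x^\nu-\bar x)/\rho_\nu^2$ converge to $\omega-\frac12D^2h(d,d)$. The range of $Dh$ is closed, so there is $z$ with
$$Dh\,z+\tfrac12D^2h(d,d)=\omega\leqq0.$$
Let $S:=\{i\mid\omega_i=0\}$. Then (5) holds.

(ii) Suppose that no $\lambda\in\mathbb R^S_+\setminus\{0\}$ satisfies (6). This includes the case $S=\emptyset$. By Gordan's theorem, there are $w\in\mathbb R^n$ and $y\in K$ with $Dh_Sw+D^2h_S(d,y)<0$. For small $\varepsilon>0$, the vectors $d':=d+\varepsilon y\in K$ and $z':=z+\varepsilon w$ satisfy
$$Dh\,z'+\tfrac12D^2h(d',d')<0.$$
This inequality is preserved by small changes of $d'$ in $K$, and by replacing $d'$ with $-d'$. Since $|J'|\le1$, we may therefore assume by (4) that $Dg_{J'}d'<0$.

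For small $s>0$, the point $\bar x+sd'+s^2z'$ is then feasible, and $h<0$ there. This contradicts local efficiency.

(iii) Put $\beta:=D^2h_S(d,z)+\frac16D^3h_S(d,d,d)$. For $w\in\mathbb R^n$ and $y\in K$, consider the arcs
$$x^\pm(s):=\bar x\pm sd+s^2(z\pm y)+s^3w.$$
If $i\notin S$, then $h_i(x^\pm(s))=s^2\omega_i+o(s^2)<0$ for small $s>0$. On $S$ we have
$$h_S(x^\pm(s))=s^3\big(Dh_Sw+D^2h_S(d,y)\pm\beta\big)+o(s^3).$$
Since $J'=\emptyset$, a point near $\bar x$ with $h<0$ would be feasible and would dominate $\bar x$. Hence neither of the affine subspaces
$$\{Dh_Sw+D^2h_S(d,y)\pm\beta\mid w\in\mathbb R^n,\ y\in K\}$$
meets the open negative orthant. Separation gives nonzero vectors $\lambda^\pm\geqq0$ which satisfy (6), with $(\lambda^+)^T\beta\ge0\ge(\lambda^-)^T\beta$. A suitable convex combination of them is nonzero and satisfies (6) and (7). □

### 3.2 Generic Sufficiency of the Proper Karush-Kuhn-Tucker Conditions

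Define
$$\delta:=\min\{\ell-5,\ \ 2n-\ell-3,\ \ 2\ell+m-n-6\}. \tag{9}$$
Condition (1) says exactly that $\delta<0$.

In suitable coordinates, the conclusions of Theorem 3.1 say that certain Taylor coefficients vanish. We first describe these coefficients.

A *pattern* consists of sets $J\subseteq I\subseteq\{1,\dots,m\}$, an integer $1\le k\le n$ and a set $S\subseteq L\cup J$. We write
$$J':=I\setminus J,\qquad r:=n-k,\qquad c:=\ell+|J|-r.$$
If $|J'|\ge2$, we require $S=\emptyset$. Otherwise we require $S\ne\emptyset$, and the pattern includes an index $\sigma\in S$. There are finitely many patterns.

To each $i\in L\cup I$ we assign a set $\mathcal M_i$ of monomials in $t=(t_1,\dots,t_n)$:
$$\mathcal M_i:=\begin{cases}\{1\}, & i\in J',\\ \{1,t_1,\dots,t_k\}, & i\in(L\cup J)\setminus S,\\ \{1,t_1,\dots,t_k,\ t_1^2\}, & i\in S\setminus\{\sigma\},\\ \{1,t_1,\dots,t_n,\ t_1^2,t_1t_2,\dots,t_1t_k\}, & i=\sigma.\end{cases}$$
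When $J'=\emptyset$, we also include $t_1^3$ in $\mathcal M_\sigma$.

For a smooth germ $\xi=(\xi_i)_{i\in L\cup I}$ at $t=0$, let $\pi(\xi)\in\mathbb R^N$ list the Taylor coefficients of each $\xi_i$ at the monomials of $\mathcal M_i$. Each $\mathcal M_i$ contains the divisors of its members. Hence $E:=\ker\pi$ is a *module*, that is, a vector space stable under multiplication by smooth scalar germs.

Put $q:=r+k+|S|-2$ and $e:=2-|J'|$ if $S\neq\emptyset$, and $q:=e:=0$ otherwise. Counting the monomials gives
$$N=\ell+|I|+k(\ell+|J|)+q+e,\qquad\text{and}\qquad |I|+e\ge|J|+2. \tag{10}$$

Consider parameters $\theta=(x,\gamma,P,z,B)$ as follows. The point $x$ ranges over the open set where $Dg_I(x)$ is onto, $\gamma\in\mathbb R^\ell$, $z\in\mathbb R^n$, and $P$ is an invertible $n\times n$ matrix. The matrix $B$ acts on $\mathbb R^{L\cup I}$ by an invertible $S\times S$ block and leaves the other coordinates fixed. Define
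$$\psi(t):=x+Pt+t_1^2z,\qquad \Xi(t):=B\begin{pmatrix}f(\psi(t))+A\psi(t)-\gamma\\ g_I(\psi(t))\end{pmatrix},\qquad G(\theta,A):=\pi(\Xi).$$

**Lemma 3.1** *Fix a pattern. For almost every $A$, the $x$-components of the solutions of $G(\theta,A)=0$ form a set of Hausdorff dimension at most $n-|J|-kc-2$. This set is empty if that number is negative.*

*Proof.* Take $A$ as in Lemma 2.5 and a solution $\theta$, so that $\Xi\in E$. Write $\partial_b:=\partial/\partial t_b$, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^{L\cup I}$. Define
$$U:=E+\{D\Xi\,\eta\mid \eta\text{ a smooth germ with values in }\mathbb R^n\}+\operatorname{span}\{\Xi_j\mathbf e_i\mid i,j\in S\}.$$
Let $V$ be the $\ell$-dimensional space of constant germs $B(\gamma',0)$, with $\gamma'\in\mathbb R^\ell$.

*Step 1: the space $U$.* Let $\mathcal D:=\{1,t_1,\dots,t_k,t_1^2\}$. Let $\mathfrak a$ be the ideal of scalar germs whose Taylor series contains no monomial of $\mathcal D$. We have $\mathcal M_i\subseteq\mathcal D$ for $i\ne\sigma$, and every proper divisor of a member of $\mathcal M_\sigma$ lies in $\mathcal D$. Hence, for $\varphi\in\mathfrak a$,
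$$\varphi\,\mathbf e_i\in E\ \text{ if } i\ne\sigma,\qquad \varphi\varphi'\mathbf e_\sigma\in E\ \text{ if }\varphi'(0)=0. \tag{11}$$
We record three facts.

(a) If $\varphi\in\mathfrak a$, then $\varphi\,\partial_b\Xi\in E$ for every $b$. This follows from (11), because $\partial_b\Xi_\sigma(0)=0$.

(b) If $b\le k$ and $\mu\in\{t_2,\dots,t_k,t_1^2\}$, then $\mu\,\partial_b\Xi\in E$. Indeed, the only coefficients that can occur in $\pi(\mu\,\partial_b\Xi)$ are $\partial_b\Xi_i(0)$ for $i\in L\cup J$, and $\partial_1\partial_b\Xi_\sigma(0)$. They all vanish. Also $t_1\partial_1\Xi\in E$, since $t_1\partial_1$ multiplies each monomial by a constant. If $S=\emptyset$, then $E$ also contains $t_1\partial_b\Xi$ for $b\le k$, and $t_1^2\partial_b\Xi$ for all $b$.

(c) Let $i,j\in S$. Since $\Xi_j\in\mathfrak a$ and $\Xi\in E$, we have $\Xi_j\mathbf e_i\in E$ unless $i=\sigma\ne j$. By (11), $\varphi'\Xi_j\mathbf e_\sigma\in E$ whenever $\varphi'(0)=0$.

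By (c), $U$ is a module. By (a)-(c), the germs $D\Xi\,\eta$ with $\eta(0)=0$ and the germs $\Xi_j\mathbf e_i$ with $i,j\in S$ are spanned, modulo $E$, by
$$t_a\partial_b\Xi\quad(a\le k<b)$$
and, if $S\ne\emptyset$, by
$$t_1\partial_b\Xi\ \ (2\le b\le k),\qquad t_1^2\partial_b\Xi\ \ (b>k),\qquad \Xi_j\mathbf e_\sigma\ \ (j\in S\setminus\{\sigma\}).$$
These are $kr+q$ germs in all.

*Step 2: the range of $D_\theta G$.* Variations of $\gamma$ change $\Xi$ by the elements of $V$. Variations of $B$ give the span of the germs $\Xi_j\mathbf e_i$, $i,j\in S$. Variations of $(x,P,z)$ give $D\Xi\,\eta$ with
$$\eta=(D\psi)^{-1}(\dot x+\dot Pt+t_1^2\dot z).$$
An arbitrary germ $\eta$ differs from one of this form by a germ with components in $\mathfrak a$, as one sees by expanding $D\psi\,\eta$. By (a),
$$\operatorname{Im}D_\theta G=\pi(U+V).$$
If $\dot x=0$, then $\eta(0)=0$. So, by Step 1, the variations with $\dot x=0$ have an image $R\subseteq\mathbb R^N$ with
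$$\dim R\le\ell+kr+q. \tag{12}$$

*Step 3: $D_\theta G$ is onto.* Variations of the $b$-th column of $A$ change $\Xi$ by the elements of $\psi_bV$. By Lemma 2.5, and since $\ker\pi\subseteq U$,
$$\psi_bV\subseteq U+V,\qquad b=1,\dots,n.$$
As $U$ is a module, $U+V$ is stable under multiplication by polynomials in $\psi_1,\dots,\psi_n$. The map $\psi$ is a local diffeomorphism, so every scalar germ differs from such a polynomial by $O(|t|^4)$. All vector germs which are $O(|t|^4)$ lie in $E$. Hence $U+V$ is a module. In particular it contains $B(\zeta,0)$ for every smooth germ $\zeta$ with values in $\mathbb R^\ell$.

Now let $\xi$ be any germ with values in $\mathbb R^{L\cup I}$. Since $D(g_I\circ\psi)(0)$ is onto, there is a germ $\eta$ for which the $I$-components of $B^{-1}(\xi-D\Xi\,\eta)$ vanish identically. Thus $\xi=D\Xi\,\eta+B(\zeta,0)\in U+V$. This proves that $D_\theta G$ is onto.

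*Step 4: the dimension.* By Step 3, the solution set of $G(\cdot,A)=0$ is a manifold with tangent space $\ker D_\theta G$. Moreover, the linear map $\mathbb R^n\to\mathbb R^N/R$ induced by $D_xG$ is onto. By (10) and (12),
$$\dim(\mathbb R^N/R)\ge|I|+e+k(\ell+|J|-r)\ge|J|+kc+2.$$
So a solution can exist only if $n\ge|J|+kc+2$. The $x$-component of each tangent vector lies in the kernel of the induced map. Hence $\theta\mapsto x$ has rank at most $n-|J|-kc-2$ on the solution manifold, and Lemma 2.4 completes the proof. □

We can now prove our main result.

**Theorem 3.2** *Assume that LICQ holds on $X$, and let $\delta$ be as in (9). For almost every $A$, the set of exceptional points of $(\mathrm P_A)$ has Hausdorff dimension at most $\delta$ if $\delta\ge0$, and is empty if $\delta<0$.*

*Proof.* Choose $A$ so that Lemma 3.1 applies to every pattern. Let $\bar x$ be exceptional for $(\mathrm P_A)$. Take $I=I(\bar x)$, and define $J,h,K,k,c$ by (3) for this problem. Set $x=\bar x$, which is allowed by LICQ, and $\gamma=f(\bar x)+A\bar x$. Let the first $k$ columns of $P$ be a basis of $K$.

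If $|J'|\ge2$, take $S=\emptyset$, $z=0$ and $B$ the identity. Then $G(\theta,A)=0$.

If $|J'|\le1$, take $d,z,S,\lambda$ from Theorem 3.1, and let $d$ be the first column of $P$. Choose $\sigma\in S$ with $\lambda_\sigma>0$. Let $B$ be the identity matrix with row $\sigma$ replaced by $\lambda^T$, extended by zeros. Then $\Xi_\sigma=\lambda^Th_S\circ\psi$. The coefficients of $t_1^2$ in $\Xi_S$ vanish by (5). The linear terms of $\Xi_\sigma$ and its coefficients of $t_1t_2,\dots,t_1t_k$ vanish by (6). When $J'=\emptyset$, its coefficient of $t_1^3$ vanishes by (7). Again $G(\theta,A)=0$.

Thus the exceptional points lie in finitely many of the sets of Lemma 3.1, all with $k\ge1$ and $c\ge2$. Put $p:=n-|J|$, so that $n-m\le p\le n$ and $p-k=\ell-c$. The inequalities $kc\ge2k+c-2$, $kc\ge c$ and $kc\ge2k$ give, respectively,
$$\begin{aligned}p-kc-2&\le \ell-k-2c\le\ell-5,\\ p-kc-2&\le 2p-\ell-k-2\le 2n-\ell-3,\\ p-kc-2&\le 2\ell-2c-p-2\le 2\ell+m-n-6.\end{aligned} \tag{13}$$
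Hence $p-kc-2\le\delta$, and the conclusion follows from Lemma 3.1. □

**Corollary 3.1** *Assume that LICQ holds on $X$ and that (1) holds. For almost every $A$, a locally efficient point of $(\mathrm P_A)$ is LPE if and only if it satisfies PKKT conditions. If $(\mathrm P_A)$ also satisfies (C), in particular if $X$ is compact, then the following are equivalent for each of its efficient points $\bar x$:*

(i) *$\bar x$ is GPE;*

(ii) *$\bar x$ is BPE;*

(iii) *every feasible point with the same objective value as $\bar x$ satisfies PKKT conditions, that is, is KTPE.*

*Proof.* By Theorem 3.2 there are no exceptional points. The first assertion now follows from Lemma 2.2, and the second from Lemma 2.1. □

Theorem 3.1 also has a consequence for problems which are not perturbed at all.

**Corollary 3.2** *Assume that LICQ holds on $X$, and let $Z$ be the set of exceptional points of (P). Then $\dim_H f(Z)\le\ell-2$. If (C) holds, statements (i)-(iii) of Corollary 3.1 are equivalent for every efficient point of (P) with value outside $f(Z)$.*

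*Proof.* At $\bar x\in Z$, the restriction of $f$ to the manifold $\{x\mid g_J(x)=0,\ Dg_J(x)\text{ is onto}\}$ has rank $\ell-c\le\ell-2$. Apply Lemma 2.4 for each $J$, and then Lemmas 2.1 and 2.2. □

Example 2.1 attains the bound $\ell-2$. By Theorem 3.2, almost every linear perturbation lowers this bound by at least three.

### 3.3 Sharpness

**Theorem 3.3** *Let $n,\ell,m$ be such that $\delta\ge0$. There are $C^\infty$ data $(f^0,g^0)$ with the following property. Suppose that $(f,g)$ is sufficiently close to $(f^0,g^0)$ in the Whitney $C^5$ topology, or that $g=g^0$ and $f(x)=f^0(x)+Ax$ with $A$ sufficiently small. Then (P) satisfies LICQ and (C), and $X$ contains a nonempty $\delta$-dimensional manifold $\Gamma$ such that every $\bar x\in\Gamma$*

(i) *is efficient, and is the only feasible point with value $f(\bar x)$;*

(ii) *satisfies PKKT conditions and GARC;*

(iii) *is not LPE, and hence is neither BPE nor GPE.*

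*Proof.* *Step 1: the model.* Let $p$ be the integer in $[n-m,n]$ nearest to $\ell-1$. Put
$$(k,c):=\begin{cases}(p-\ell+2,\ 2),& p\ge\ell-1,\\ (1,\ \ell-p+1),& p<\ell-1.\end{cases}$$
In each case $p-kc-2$ equals one of the three numbers in (9). By (13) it therefore equals $\delta$. Let $r:=p-k=\ell-c$ and $s:=n-p\le m$. Since $\delta\ge0$, we have $r\ge2+k(c-1)$.

Write $x=(w,z,y,\tau)\in\mathbb R^r\times\mathbb R\times\mathbb R^{k-1}\times\mathbb R^s$. Choose disjoint blocks $w^{(1)},\dots,w^{(c-1)}$ of $k$ variables each among $w_3,\dots,w_r$. Define
$$\begin{aligned}F_i&:=w_i, && i=1,\dots,r,\\ F_{r+1}&:=z^4+|y|^2+w_1z+w_2z^2-\sum_{i=1}^r w_i+\sum_{j=1}^s\tau_j,\\ F_{r+1+j}&:=w_1-z^2+\langle w^{(j)},(z,y)\rangle, && j=1,\dots,c-1.\end{aligned}$$
Let $g^0_j:=-\tau_j$ for $j\le s$, and $g_j^0:=-1$ for $j>s$. Take a smooth function $0\le\chi\le1$ which equals $1$ near $0$ and vanishes for $|x|\ge\frac12$, and put
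$$f_i^0:=\chi F_i+(1-\chi)|x|^2,\qquad i\in L.$$

For small perturbations of either kind, LICQ holds, the constraints with $j>s$ are inactive, and $f_i(x)\ge|x|^2/2$ for $|x|\ge\frac12$. In particular (C) holds.

If $|x|\le\frac12$, $w\leqq0$ and $\tau\geqq0$, then
$$F_{r+1}(x)\ge z^4+|y|^2+\tfrac12\sum_i|w_i|+\sum_j\tau_j.$$
It follows that $\max_{i\le r+1}f_i^0(x)>0$ at every nonzero feasible point of the unperturbed problem.

Fix a small closed cube $Q$ centred at $0$, near which $\chi=1$. By compactness and the lower bound for $|x|\ge\frac12$, there is $\rho>0$ such that all sufficiently small perturbations satisfy
$$\max_{i\le r+1}f_i(x)>\rho\qquad\text{for all }x\in X\setminus\tfrac12Q. \tag{14}$$

*Step 2: the manifold $\Gamma$.* The map $(f_1,\dots,f_r,z,y,-g_1,\dots,-g_s)$ is $C^5$-close to the identity near $Q$. It gives coordinates, with range $Q$, on a set containing $\frac12Q$. We denote the new coordinates again by $(w,z,y,\tau)$.

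In them, $f_i=w_i$ for $i\le r$, and feasibility means $\tau\geqq0$. The functions $\varphi:=f_{r+1}$ and $\varphi_j:=f_{r+1+j}$ are $C^5$-close to $F_{r+1}$ and $F_{r+1+j}$. Thus, on $Q$,
$$D_w\varphi<0,\qquad D_\tau\varphi>0,\qquad D^2_{yy}\varphi\text{ is positive definite},\qquad \partial\varphi_j/\partial w_1>0. \tag{15}$$

Let $Y(w,z)$ be the unique minimizer of $\varphi(w,z,\cdot,0)$. It solves $D_y\varphi=0$, so it is smooth and $C^4$-close to $0$. (If $k=1$, the variable $y$ is absent.) Put $\iota(w,z):=(w,z,Y(w,z),0)$. Comparison with the model gives
$$\partial_z^4(\varphi\circ\iota)>0,\qquad \partial_z^2(\varphi_j\circ\iota)<0. \tag{16}$$

Consider the following $3+k(c-1)$ equations in $(w,z)$:
$$\partial_z(\varphi\circ\iota)=\partial_z^2(\varphi\circ\iota)=\partial_z^3(\varphi\circ\iota)=0,\qquad (D_{(z,y)}\varphi_j)\circ\iota=0,\quad j=1,\dots,c-1. \tag{17}$$
This system is $C^1$-close to the system of the model,
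$$4z^3+w_1+2w_2z=0,\qquad 12z^2+2w_2=0,\qquad 24z=0,\qquad w^{(j)}-(2z,0)=0.$$
The latter is solved by the origin, and its derivative there is onto. By the implicit function theorem, for small perturbations (17) has a nonempty manifold of solutions in any prescribed neighbourhood of $0$. Its dimension is
$$r+1-3-k(c-1)=p-kc-2=\delta.$$
Let $\Gamma$ be its image under $\iota$, with the neighbourhood so small that $\max_i f_i<\rho$ on $\Gamma$. Fix $\bar x=\iota(\bar w,\bar z)\in\Gamma$.

*Step 3: proof of (i).* Let $x\in X$ satisfy $f_i(x)\le f_i(\bar x)$ for all $i\le r+1$. By (14), $x$ lies in our coordinate domain. Write $x=(w,z,y,\tau)$, so that $w\leqq\bar w$ and $\tau\geqq0$. Then
$$\varphi(x)\ge\varphi(\bar w,z,y,0)\ge\varphi(\iota(\bar w,z))\ge\varphi(\bar x).$$
The first two inequalities follow from (15). The last follows from (16), (17) and Taylor's formula. Equality holds throughout only if $x=\bar x$. Since $\varphi(x)\le\varphi(\bar x)$, we conclude that $x=\bar x$.

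*Step 4: proof of (ii).* By (17) and the definition of $Y$, the derivatives of all objectives with respect to $(z,y)$ vanish at $\bar x$. Give $\varphi$ the multiplier $1$, and each $\varphi_j$ a small multiplier $\varepsilon>0$. With $\Phi:=\varphi+\varepsilon\sum_j\varphi_j$, set
$$u_i:=-\frac{\partial\Phi}{\partial w_i}(\bar x)\quad(i\le r),\qquad v_j:=\frac{\partial\Phi}{\partial\tau_j}(\bar x)\quad(j\le s),$$
and $v_j:=0$ for $j>s$. The displayed numbers are positive by (15), so PKKT conditions hold.

Also by (15), each objective has a nonzero derivative with respect to $w$. Hence the constraints defining $M^i$ which are active at $\bar x$ have independent gradients. So $T(M^i;\bar x)$ is the linearizing cone of $M^i$, which gives GARC.

*Step 5: proof of (iii).* By (16) and (17), along the feasible arc $z\mapsto\iota(\bar w,z)$ we have
$$f(\iota(\bar w,z))-f(\bar x)=(z-\bar z)^2\,(0,\dots,0,\beta_1,\dots,\beta_{c-1})+o\big((z-\bar z)^2\big),$$
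with all $\beta_j<0$. Thus (2) fails near $\bar x$ for every $M$. By Lemma 2.1, $\bar x$ is neither BPE nor GPE. □

**Example 3.1** For $n=4$, $\ell=5$ and $m=0$ we have $\delta=0$, and the model is
$$F(w,z)=\big(w_1,\ w_2,\ w_3,\ \ z^4+w_1z+w_2z^2-w_1-w_2-w_3,\ \ w_1-z^2+w_3z\big).$$
The origin is exceptional, and every smooth problem that is $C^5$-close to it near the origin has an exceptional point nearby. By Theorem 3.2, no example with this stability and with LICQ exists for fewer objectives or fewer variables, whatever the number of constraints.

**Remark 3.1** The diagram below summarizes the relationship between the notions of proper efficiency at an efficient point. A star means that the property holds at all feasible points with the same objective value. Labels above the arrows refer to implications from left to right, and labels below to implications from right to left.
$$\mathrm{GPE}\ \underset{(\mathrm C)}{\rightleftarrows}\ \mathrm{BPE}\ \underset{(\mathrm C)}{\rightleftarrows}\ \mathrm{LPE}^*\ \overset{\mathrm{LICQ}}{\underset{(\mathrm G)}{\rightleftarrows}}\ \mathrm{PKKT}^*\ \Longleftrightarrow\ \mathrm{KTPE}^*.$$
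Here (G) stands for LICQ, condition (1) and almost every linear perturbation of the objectives. It takes the place of the convexity assumption under which this implication is classically obtained. By Theorem 3.3, (1) cannot be replaced by any weaker condition on $(n,\ell,m)$, even at points where GARC holds.
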